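\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{The Capacity Cost of Offering Only $K$ Priority Classes for Job Offloading in MEC Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An access point (AP) in a multi-access edge computing (MEC) system offers only a few priority classes, whereas its users have many different and private delay sensitivities. We measure the resulting loss in units of server capacity. The model is a preemptive M/M/$s$ queue with a common job-size distribution, state-independent offloading, and price-taking users with concave utilities and linear delay costs. We give load quotas for $K$ classes that, as fractions of capacity, depend on $K$ alone. For every user population, every market-clearing equilibrium under these quotas has at least the welfare of a planner who knows all preferences, has unlimited classes, and owns the fraction $\cos^2\frac{\pi}{2K+2}$ of the capacity. On a single core, no fixed quotas guarantee a larger fraction. For two classes the fraction is $3/4$, and on a single core even complete information and central control cannot improve it. For large $K$ they reduce the worst-case capacity loss only from about $\pi^2/(4K^2)$ to about $\pi^2/(6K^2)$. Given bounds on demand and exact measurements of the $K$ requested class loads, the AP meets the guarantee within $\epsilon$ after $O(K\log(1/\epsilon))$ price updates. Finally, we prove a scheduling result without prices for the M/G/1 queue. With $1+1/K$ times the speed, $K$ priority levels match the mean delays of any regular rank-based policy with last-come tie-breaking, such as shortest remaining processing time.
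\end{abstract}

\begin{IEEEkeywords}
Multi-access edge computing, priority pricing, coarse service classes, resource augmentation, decentralized mechanism.
\end{IEEEkeywords}

\section{Introduction}
Multi-access edge computing (MEC) lets end devices send demanding jobs to a server at a nearby access point (AP), which saves battery energy and avoids the long path to the cloud \cite{Mao}. An edge server is small, so offloaded jobs queue, and each user delays the others. The harm done by this delay differs widely between applications. It is therefore natural to sell priority.

Li, Siew, Quek and Chen \cite{Li} study an AP with two priority classes whose users have two delay weights, both known to the AP. They derive incentive-compatible prices that maximize welfare and learn these prices from observed congestion. Their analysis relies on having one class for each weight. In their own cost model, however, a user's weight reflects its battery state and the urgency of its jobs. There may be as many weights as users, and the AP knows none of them.

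This raises a design question: how good are two classes, or $K$ classes, for a population about which nothing is known? No positive fraction of the optimal welfare can be guaranteed (Proposition~\ref{prop}). We show that the question has an exact answer when the loss is measured in server capacity. For two classes the rule is to sell a quarter of the capacity as high priority, sell a half as low priority, and leave a quarter unsold. In the Markovian model of \cite{Li}, with any number of weights, this rule is at least as good as the best use of three quarters of the server.

\subsection{Related works and main contributions of this paper}
Mendelson and Whang \cite{MW} obtained optimal incentive-compatible prices when each customer type has its own class. Several works show that few classes perform well under distributional assumptions. For the rationing of an uncertain supply, Wilson \cite{Wilson} found a loss of order $1/K^2$ for a given regular distribution of values. McAfee \cite{McAfee} showed that two classes capture half of the gain from assortative matching under hazard-rate conditions.

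The closest queueing results are those of Nazerzadeh and Randhawa \cite{NR} and of Gurvich, Lariviere and Ozkan \cite{GLO}. The former prove that two grades are asymptotically revenue-optimal in large systems. The latter compare the finite menus chosen by a firm and by a planner. In both works the type distribution is known, and a customer's delay cost is a function of its value. Our guarantee holds for every finite population and every load, and the classes are designed without seeing the population.

Comparison with an optimum that has a slower server is the method of resource augmentation \cite{KP}. Roughgarden and Tardos \cite{RT} showed that doubling the capacities of M/M/1 links compensates for selfish routing, and our case $K=1$ rests on the same doubling. Learning prices under supply constraints is studied in \cite{RSUW}. For size-based scheduling with few priority levels, Chen and Dong \cite{CD} analyze two classes in heavy traffic. Scully and Harchol-Balter \cite{LPL} evaluate numerically the practice of splitting the load evenly between levels.

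The contributions are as follows. The first three concern the Markovian model of Sections II and III, with price-taking users, concave utilities and linear delay costs.
\begin{enumerate}
\item \emph{No demand information.} We give quotas under which every equilibrium has at least the ideal welfare of a server with the fraction $\cos^2\frac{\pi}{2K+2}$ of the capacity. The same quotas work for any number of cores (Theorem~\ref{thm1}). Parallel edge computing was left open in \cite{Li}.
\item \emph{Matching limits.} On a single core, this fraction is the best possible for fixed quotas, for every $K$. For $K\le2$ it is the best possible even under complete information. We also find the exact asymptotics under complete information (Theorem~\ref{thm2}).
\item \emph{Learning.} Fixed quotas make the price search convex. From exact class totals and known bounds on demand, a standard cutting-plane method attains the guarantee within $\epsilon$ in $O(K\log(1/\epsilon))$ slots. Every posted delay bound is honored throughout (Theorem~\ref{thm3}).
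\item \emph{General job sizes.} For given M/G/1 traffic, $K$ equal-load levels and $1+1/K$ times the speed match any regular rank policy with last-come tie-breaking, in mean delay for every job size (Theorem~\ref{thm4}). This result concerns scheduling only.
\end{enumerate}

\section{Edge Computing System Model}

\subsection{Job generation model and offloading policy}
There are $N$ users. User $k$ offloads jobs as a Poisson stream of rate $x_k\in[0,\bar x_k]$ and computes its other jobs locally. The streams are independent. As in \cite{Li}, offloading does not depend on the current state of the edge queue. Job sizes are independent and exponential with a common mean, and neither users nor the scheduler know them in advance. Only Section~\ref{sec:general} departs from this model.

\subsection{Computation model}
The AP has $s\ge1$ identical cores, each job uses at most one core at a time, and preemption is free. The \emph{capacity} is the total service rate of the cores. We choose the unit of time so that our AP has capacity $1$. A server of capacity $\nu$ has the same $s$ cores running $\nu$ times as fast.

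Let $L(\rho)$ be the mean number of jobs in an M/M/$s$ queue with utilization $\rho\in[0,1)$. This function is smooth, increasing and convex \cite{Grassmann}. For $s=1$ it equals $\rho/(1-\rho)$. We use the following conservation law \cite{CM,SY}. On a server of capacity $\nu$, any group of streams with total rate $z<\nu$ satisfies
\begin{equation}\label{eq:cons}
\text{mean number of the group's jobs in the system}\ \ge\ L(z/\nu)
\end{equation}
under every scheduling policy. Equality holds if the policy is non-idling and the group has preemptive priority over all other jobs. Indeed, when $n$ of the group's jobs are present, their number rises at rate $z$ and falls at rate at most $\nu\min(n,s)/s$.

The AP offers $K$ classes. Class $j$ preempts class $j+1$, and service within a class is first-come first-served. An \emph{allocation} $y=(y_{kj})\ge0$ gives the rate at which user $k$ sends jobs to class $j$, by splitting its stream at random. Its user rates and class loads are
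\[
x_k=\sum\nolimits_j y_{kj}\le\bar x_k,\qquad Y_j=\sum\nolimits_k y_{kj}.
\]

For \emph{nodes} $0=b_0\le b_1\le\dots\le b_K<1$, let $L_b$ be the function on $[0,b_K]$ that agrees with $L$ at the nodes and is linear between them. Its slopes are
\begin{equation}\label{eq:slope}
D_j(b)=\frac{L(b_j)-L(b_{j-1})}{b_j-b_{j-1}},
\end{equation}
with $D_j(b)=L'(b_j)$ if $b_{j-1}=b_j$. They are continuous in $b$. By convexity, they are nondecreasing in $j$ and in every node. By (\ref{eq:cons}) and Little's law, the mean delay of class $j$ under $y$ is (\ref{eq:slope}) with $b_j=Y_1+\dots+Y_j$. We denote this delay by $D_j(y)$.

\section{Economics Model and Problem Formulations}
User $k$ has a continuous concave utility $U_k(x_k)$ with $U_k(0)=0$, and it loses $c_k\ge0$ per job and per unit of edge delay. In \cite{Li} the utility is the saving in local computing cost, less the cost of transmission. We allow any concave utility. A \emph{population} is a finite list of triples $(U_k,c_k,\bar x_k)$. The welfare of an allocation with total load below $1$ is
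\[
W(y)=\sum\nolimits_k U_k(x_k)-\sum\nolimits_{k,j}c_k\,y_{kj}\,D_j(y).
\]
For the analysis only, number the users so that $c_1\ge\dots\ge c_N$, and put
\[
c_{N+1}=0,\qquad \Delta_k=c_k-c_{k+1},\qquad X_k=x_1+\dots+x_k .
\]

\subsection{Problem formulations}
The benchmark is a planner who knows the population, dictates the rates, and may use any scheduling policy. Let $n_k$ be the mean number of jobs of user $k$ at the AP. The delay cost is $\sum_kc_kn_k=\sum_k\Delta_k(n_1+\dots+n_k)$. By (\ref{eq:cons}), it is minimized by giving each user its own class, in the order of the weights. This yields the following value, which is nondecreasing in the capacity $\nu$.

\underline{\textbf{Ideal Problem:}}
\begin{equation}\label{eq:ideal}
W^\star(\nu)=\sup_{x:\,X_N<\nu}\ \sum\nolimits_kU_k(x_k)-\sum\nolimits_k\Delta_k\,L(X_k/\nu).
\end{equation}

A planner with the same information, but with $K$ classes and capacity $1$, solves the next problem.

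\underline{\textbf{Social Problem with $K$ Classes:}}
\[
W_K=\sup\{W(y):\ Y_1+\dots+Y_K<1\}.
\]

Our AP knows nothing about the population. It fixes \emph{quotas} $Q_1,\dots,Q_K>0$, with partial sums $q_j$ and $q_K<1$, and posts the delays $d_j=D_j(q)$. Whenever $Y_j\le Q_j$ for all $j$, we have $D_j(y)\le d_j$, so the posted delays are honored. Only the prices $p_j$ per job respond to demand.

\underline{\textbf{Regulated Selfish Problem:}}
\begin{equation}\label{eq:user}
\max\Big\{U_k\big(\textstyle\sum_jz_j\big)-\sum_j(p_j+c_ke_{kj})z_j:\ z\ge0,\ \sum_jz_j\le\bar x_k\Big\}.
\end{equation}
Here $e_{kj}$ is the delay that user $k$ expects in class $j$. The user takes prices and delays as given.

A pair $(p,y)$ is an \emph{equilibrium} if
\begin{itemize}
\item the market clears: $p_j\ge0$, $Y_j\le Q_j$ and $p_j(Q_j-Y_j)=0$ for all $j$;
\item each row $(y_{kj})_j$ solves (\ref{eq:user}) for some expectations with $D_j(y)\le e_{kj}\le d_j$.
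\end{itemize}
We speak of a \emph{posted-delay} equilibrium if $e_{kj}=d_j$ throughout, and of a \emph{true-delay} equilibrium if $e_{kj}=D_j(y)$ throughout.

A comparison at equal capacity gives no guarantee, even for the informed planner.

\begin{proposition}\label{prop}
\textit{For $s=1$ and every $K$, the ratio $W_K/W^\star(1)$ can be arbitrarily small.}
\end{proposition}
\begin{IEEEproof}
Take $\bar x_k=\eta^{N+1-k}$, $c_k=\bar x_k^{-2}$ and $U_k(x)=c_k(1+2\bar x_k)x$, with $\eta>0$ small. Since $D_j(y)\ge1+Y_j$, a nonempty class contributes at most
\[
\sum\nolimits_ky_{kj}\,\frac{2\bar x_k-Y_j}{\bar x_k^2}\le\sum\nolimits_k\frac{y_{kj}}{Y_j}=1
\]
to the welfare. Hence $W_K\le K$. If every user has its own class and $x_k=\bar x_k$, then user $k$ has delay $1/((1-X_{k-1})(1-X_k))=1+(1+o(1))\bar x_k$ as $\eta\to0$. It therefore contributes $1-o(1)$, and $W^\star(1)\ge N-o(1)$.
\end{IEEEproof}
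\medskip

We therefore ask for the largest $\gamma$ such that some fixed quotas give $W(y)\ge W^\star(\gamma)$ in every equilibrium of every population. We also ask how much larger $\gamma$ becomes under complete information.

\section{The Quota Mechanism with $K$ Priority Classes}
We first construct the quotas and prove the guarantee. We then show that it cannot be improved and explain how the prices are learnt. The last subsection treats general job sizes.

\subsection{Quotas that need no demand information}
We need three lemmas. The first shows that using $K$ classes amounts to replacing the curve $L$ by an inscribed polygon.

\begin{lemma}\label{lem:sort}
\textit{Fix nodes $b$ and rates $x$ with $X_N\le b_K$. Over all allocations with rates $x$ and loads $Y_j\le b_j-b_{j-1}$,}
\[
\min_y\ \sum\nolimits_{k,j}c_k\,y_{kj}\,D_j(b)=\sum\nolimits_k\Delta_k\,L_b(X_k).
\]
\end{lemma}
\begin{IEEEproof}
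The cost equals $\sum_k\Delta_k\sum_jD_j(b)\sum_{i\le k}y_{ij}$. The slopes are nondecreasing, so the sum over $j$ is least when the rate $X_k$ fills the classes in order, and it then equals $L_b(X_k)$. This happens for all $k$ at once if $y_{kj}$ is the length of $[X_{k-1},X_k]\cap[b_{j-1},b_j]$.
\end{IEEEproof}
\medskip

We call this minimizer the \emph{sorted} allocation. The second lemma reduces many cores to one.

\begin{lemma}\label{lem:cores}
\textit{For every $s$ there is an increasing concave function $\psi$ on $[0,\infty)$ with $L(\rho)=\psi\big(\rho/(1-\rho)\big)$.}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:cores}.
\end{IEEEproof}
\medskip

The third lemma is the key step. When utilization is written as $\sin^2\varphi$, the worst-case capacity cost of a class on one core depends only on the angle that the class spans.

\begin{lemma}\label{lem:chord}
\textit{Let $\gamma=\cos^2\theta$ with $0<\theta<\pi/2$, and let $0\le\alpha<\beta<\pi/2$. Let $\ell$ be the chord of $L$ over $J=[\sin^2\alpha,\sin^2\beta]$.}
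\begin{enumerate}
\item[(i)] \textit{If $\beta-\alpha\le\theta$, then $\ell(x)\le L(x/\gamma)$ for all $x\in J$ with $x<\gamma$.}
\item[(ii)] \textit{If $s=1$ and $\beta-\alpha>\theta$, then $\ell(x)>L(x/\gamma)$ for some $x<\gamma$ in the interior of $J$.}
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
First let $s=1$. Put $A=\sin\alpha\sin\beta$, $B=\cos\alpha\cos\beta$ and $u=x-A^2$. Checking the two endpoints shows that $\ell(x)=u/B^2$. For $x>\sin^2\alpha$ we have $u>0$, and since $A+B=\cos(\beta-\alpha)$,
\begin{equation}\label{eq:identity}
x+\frac{x}{\ell(x)}=(u+A^2)\Big(1+\frac{B^2}{u}\Big)=\cos^2(\beta-\alpha)+\frac{(u-AB)^2}{u}.
\end{equation}
For $x<\gamma$ we have $L(x/\gamma)=x/(\gamma-x)$. So $\ell(x)\le L(x/\gamma)$ holds exactly when (\ref{eq:identity}) is at least $\gamma$. This proves (i), the left endpoint being trivial.

For (ii) with $\alpha>0$, take $u=AB$, that is, $x=\sin\alpha\sin\beta\cos(\beta-\alpha)$. This point is interior to $J$, because $\sin\alpha<\sin\beta\cos(\beta-\alpha)$ and $\sin\alpha<\sin\beta$. For $\alpha=0$, (\ref{eq:identity}) equals $\cos^2\beta+x$, and we take $x>0$ small. In both cases (\ref{eq:identity}) is below $\gamma$, which also gives $x<\gamma$.

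For general $s$, let $\ell_1$ be the chord of $\rho/(1-\rho)$ over $J$. Lemma~\ref{lem:cores} and Jensen's inequality give
\[
\ell(x)\le\psi(\ell_1(x))\le\psi\big(x/(\gamma-x)\big)=L(x/\gamma).
\]
This proves (i).
\end{IEEEproof}
\medskip

To match a server of capacity $\cos^2\theta$, the classes must carry loads up to $\cos^2\theta=\sin^2(\pi/2-\theta)$, and each class may span the angle $\theta$. This leads to the equation $K\theta=\pi/2-\theta$. We therefore set
\begin{equation}\label{eq:quota}
\theta_K=\frac{\pi}{2K+2},\qquad q_j=\sin^2(j\theta_K),\qquad Q_j=q_j-q_{j-1},\qquad\gamma_K=\cos^2\theta_K=q_K .
\end{equation}

\begin{theorem}\label{thm1}
\textit{Use the quotas (\ref{eq:quota}). For every $K$, every number of cores and every population, both a posted-delay and a true-delay equilibrium exist. Every equilibrium satisfies}
\[
W(y)\ \ge\ W^\star\Big(\cos^2\frac{\pi}{2K+2}\Big).
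\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:thm1}.
\end{IEEEproof}
\medskip

\emph{Remark 1:} Equivalently, an extra fraction $\tan^2\theta_K$ of capacity makes up for coarse classes, private information and selfish behavior together. If capacity has a linear cost, the total loss is at most $\tan^2\theta_K$ times what the ideal planner spends on capacity.

\emph{Remark 2:} The welfare bound extends to several APs with different capacities and numbers of cores, where $U_k$ depends on the vector of rates that user $k$ sends to them. Each AP scales (\ref{eq:quota}) by its own capacity, and the benchmark has all capacities multiplied by $\gamma_K$. In Appendix~\ref{app:thm1} one sorts the benchmark's traffic at each AP separately, and the rest of the argument is unchanged.

\subsection{Limits of fixed quotas and of complete information}
For $s=1$, the capacity fraction that the informed planner can guarantee with $K$ classes is
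\[
\Gamma_K=\sup\{\gamma\le1:\ W_K\ge W^\star(\gamma)\text{ for every population}\}.
\]
Theorem~\ref{thm1} gives $\Gamma_K\ge\gamma_K$.

\begin{theorem}\label{thm2}
\textit{Let $s=1$.}
\begin{enumerate}
\item[(a)] \textit{For any quotas $Q_1,\dots,Q_K$ and any $\gamma>\gamma_K$, there is a population of at most two users in which every posted-delay and every true-delay equilibrium has $W(y)<W^\star(\gamma)$.}
\item[(b)] \textit{$\Gamma_1=\gamma_1=1/2$ and $\Gamma_2=\gamma_2=3/4$.}
\item[(c)] \textit{As $K\to\infty$, $K^2(1-\Gamma_K)\to\pi^2/6$, whereas $K^2(1-\gamma_K)\to\pi^2/4$.}
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:thm2}. The populations used there have linear utilities.
\end{IEEEproof}
\medskip

\emph{Remark 3:} With two classes, knowledge of the population adds nothing to the worst-case guarantee, and three delay weights suffice to show this. For large $K$, complete information is worth only a factor $\sqrt{3/2}$ in the number of classes.

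\emph{Remark 4:} Nothing is gained by replacing strict priority with another rule under which a job's mean delay depends only on its class. Number the classes by increasing delay. By (\ref{eq:cons}), the polygon with these delays as slopes lies on or above $L_b$, where $b$ lists the cumulative loads. The proof of Lemma~\ref{lem:sort} then shows that the sorted priority allocation costs no more.

\subsection{Learning-based pricing under fixed quotas}
Because the posted delays never change, clearing prices minimize a convex function, and the unsold quotas form a subgradient of it. Algorithm~\ref{alg} applies the center-of-gravity method \cite{Levin,Newman} to this function. It recovers an allocation by the accuracy certificates of \cite{NOR}. This step also tells users who are indifferent between classes how to split their jobs.

We assume that the AP knows constants $P>0$ and $\bar\Lambda$ such that $\sum_k\bar x_k\le\bar\Lambda$ and $U_k(x')-U_k(x)\le P(x'-x)$ whenever $x\le x'$. In slot $t$, user $k$ requests any solution $y^t_k$ of (\ref{eq:user}) at the posted prices and delays. It ignores rationing and its own effect on later prices. The AP measures the $K$ requested totals $Y^t_j$ exactly, and needs no other observation.

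\begin{algorithm}
\caption{Learning-based pricing for $K$ classes with the quotas (\ref{eq:quota})}\label{alg}
\begin{algorithmic}[1]
\State Post $d_1,\dots,d_K$ and set $\mathcal C_1\gets[0,P]^K$.
\For{$t=1,\dots,T$}
\State Post the centroid $p^t$ of $\mathcal C_t$, observe $Y^t$, and set $g^t\gets Q-Y^t$.
\State Admit each request for class $j$ with probability $\min(1,Q_j/Y_j^t)$.
\If{$g^t=0$} \Return $(\bar p,\hat y)=(p^t,y^t)$.
\EndIf
\State $\mathcal C_{t+1}\gets\{p\in\mathcal C_t:\ g^t\cdot(p^t-p)\ge0\}$.
\EndFor
\State Choose a probability vector $w$ that minimizes $\max_{p\in\mathcal C_1}\sum_tw_t\,g^t\cdot(p^t-p)$.
\State Set $\bar p\gets\sum_tw_tp^t$, $\bar Y\gets\sum_tw_tY^t$ and $f_j\gets\min(1,Q_j/\bar Y_j)$. Broadcast $\bar p$, $w$ and $f$.
\State User $k$ offloads at the rates $\hat y_{kj}=f_j\sum_tw_ty^t_{kj}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm3}
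\textit{Under these assumptions, let $V=P(1+\bar\Lambda)$, $0<\epsilon<V$ and $T=\lceil2.2\,K\ln(V/\epsilon)\rceil$. The admitted rates in every slot, and the final rates $\hat y$, respect the quotas. Moreover,
\[
W(\hat y)\ge W^\star(\gamma_K)-\epsilon .
\]
At the prices $\bar p$ and the posted delays, the users' gains from deviating from $\hat y$ sum to at most $\epsilon$.}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:thm3}.
\end{IEEEproof}

\subsection{Scheduling with general job sizes}\label{sec:general}
When sizes are not exponential, or are partly known, an ideal scheduler ranks individual jobs and changes their ranks during service. A small amount of capacity still replaces these ranks by $K$ levels. In this subsection the traffic is given and there are no prices.

Consider one core and Poisson arrivals of rate $\lambda$. Each job has a size $S$, in cycles, and a descriptor $\xi$, such as its user or a size estimate. The pairs $(\xi,S)$ are independent and identically distributed, with $\mathbb E[S^2]<\infty$. Put $\varrho=\lambda\mathbb E[S]>0$.

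A \emph{rank policy} gives a job that has received $a$ cycles the real rank $R(\xi,a)$. It preemptively serves the job of least rank, and breaks ties in favor of the latest arrival. We call it \emph{regular} if $R$ is upper semicontinuous in $a$ and meets the technical conditions of \cite[App.~B]{SOAP}. Shortest remaining processing time and its weighted versions are examples.

For an interval $I$ that is empty or unbounded below, let $\varrho(I)$ be $\lambda$ times the mean service that a job receives before it finishes or its rank first lies outside $I$. The \emph{$K$-level version} of the policy is the rank policy obtained by replacing each rank $r$ with
\[
\operatorname{lev}(r)=\max\big\{1,\ \lceil K\varrho((-\infty,r])/\varrho\rceil\big\}.
\]
This is an equal-load rule like the one examined in \cite{LPL}, but with preemptive last-come first-served order inside each level.

\begin{theorem}\label{thm4}
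\textit{Consider a regular rank policy at speed $\nu>\varrho$. At any speed of at least $\nu+\varrho/K$, its $K$-level version gives jobs of every descriptor and size a mean delay that is no larger.}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:thm4}.
\end{IEEEproof}
\medskip

\emph{Remark 5:} The Gittins rank, with any tie-breaking rule, minimizes the weighted mean delay among all policies with the same information \cite[Thm.~V.1]{Gittins}. Whenever this rank is regular, $K$ levels at speed $1$ therefore match the optimal scheduler at speed $K/(K+1)$, for any traffic that the latter can carry. The levels here depend on the traffic, and we do not claim that this fraction is the best possible.

\section{Numerical Results}
Table~\ref{tab} evaluates (\ref{eq:quota}). The entries are rounded values of the closed forms and hold for any number of cores.

\begin{table}[h]
\centering
\caption{Quotas and guarantees of Theorem~\ref{thm1}}\label{tab}
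\begin{tabular}{cccl}
\toprule
$K$ & $\gamma_K$ & Extra capacity $\tan^2\theta_K$ & Quotas $Q_1,\dots,Q_K$\\
\midrule
1 & 0.500 & 100\% & 0.500\\
2 & 0.750 & 33.3\% & 0.250, 0.500\\
3 & 0.854 & 17.2\% & 0.146, 0.354, 0.354\\
4 & 0.905 & 10.6\% & 0.095, 0.250, 0.309, 0.250\\
8 & 0.970 & 3.1\% & 0.030, 0.087, 0.133, 0.163, 0.174, 0.163, 0.133, 0.087\\
\bottomrule
\end{tabular}
\end{table}

On one core with two classes, the posted delays are $4/3$ and $16/3$ mean service times. With these two classes, the 3~GHz server of \cite{Li} does at least as well as an ideally managed 2.25~GHz server, whatever the users' weights. Four classes raise this figure to 2.71~GHz, and eight classes to about 2.91~GHz.

\section{Conclusion}
In a Markovian offloading system with price-taking users, concave utilities and linear delay costs, $K$ classes with fixed quotas and clearing prices are worth at least the fraction $\cos^2\frac{\pi}{2K+2}$ of an ideally managed server. On one core this is exact for fixed quotas, and for two classes it is exact even under complete information. The AP can thus fix its classes and delay promises in advance and learn only the prices.

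The exact value of $\Gamma_K$ for $K\ge3$ and the best fraction for a given $s\ge2$ remain open. We have also not treated users who manipulate the learning phase, or benchmarks that admit jobs according to the current queue length.

\appendices

\section{Proof of Lemma~\ref{lem:cores}}\label{app:cores}
Define $\psi$ by the stated identity. Then $\psi'(\rho/(1-\rho))=(1-\rho)^2L'(\rho)$, so we must show that this expression is positive and nonincreasing. For $s=1$ it equals $1$. Let $s\ge2$ and $\sigma=s\rho$.

The stationary weight of state $n$ in the M/M/$s$ queue is $\sigma^n/n!$ for $n\le s$, and each later weight is $\rho$ times the preceding one. The sum $Z(\rho)$ of the weights satisfies $L=\rho Z'/Z$ and
\[
s(1-\rho)Z(\rho)=F(\sigma),\qquad F(\sigma)=\sum_{n=0}^{s-1}(s-n)\frac{\sigma^n}{n!}.
\]
With $m(\sigma)=\sigma F'(\sigma)/F(\sigma)$, it follows that $L(\rho)=\rho/(1-\rho)+m(s\rho)$ and
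\[
(1-\rho)^2L'(\rho)=1+s(1-\rho)^2\,m'(s\rho).
\]
It suffices to prove that $m'>0$ and $m''<0$ on $(0,\infty)$.

\emph{(1) We have $0<m'<1$.} The number $m$ is the mean of the distribution on $\{0,\dots,s-1\}$ with weights $(s-n)\sigma^n/n!$, and $\sigma m'$ is its variance. Hence $m\le s-1$ and $m'>0$. Next, $F-F'=\sum_{n<s}\sigma^n/n!$, so
\[
\sigma-m(\sigma)=\frac{\sigma}{s-m_0(\sigma)},
\]
where $m_0$ is the mean of the distribution on $\{0,\dots,s-1\}$ with weights $\sigma^n/n!$. Since $m_0'\ge0$, the right side has a positive derivative. Thus $m'<1$.

\emph{(2) We have $m''<0$.} Comparing coefficients gives $\sigma F''=(\sigma+s)F'-(s-1)F$. Therefore
\[
\sigma m'=(\sigma+s+1)m-m^2-(s-1)\sigma .
\]
Differentiating twice yields
\[
\sigma m'''=(\sigma+s-1-2m)\,m''+2m'(1-m').
\]
The coefficient of $m''$ is nonnegative, because $m\le\sigma$ and $m\le s-1$. By step (1), $m'''>0$ wherever $m''\ge0$. If $m''(\sigma_0)\ge0$ for some $\sigma_0>0$, then $m''$ stays positive beyond $\sigma_0$. So $m'\ge m'(\sigma_0)>0$ there, and $m$ is unbounded. This contradicts $m\le s-1$.

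\section{Proof of Theorem~\ref{thm1}}\label{app:thm1}
Let $\mathcal Y$ be the compact convex set of allocations with $Y_j\le Q_j$ for all $j$. For a vector $e$ of class delays, put
\[
W_e(y)=\sum\nolimits_kU_k(x_k)-\sum\nolimits_{k,j}c_k\,e_j\,y_{kj}.
\]

\emph{(1) Existence.} This step holds for any quotas. The function $W_e$ is continuous and concave, and $y=0$ satisfies the quotas strictly. By Slater's theorem, every maximizer of $W_e$ on $\mathcal Y$ has multipliers $p\ge0$ for the quotas that satisfy complementary slackness. The Lagrangian separates into the problems (\ref{eq:user}) with $e_{kj}=e_j$. Taking $e=d$ gives a posted-delay equilibrium.

The correspondence $y\mapsto\arg\max_{\mathcal Y}W_{D(y)}$ has nonempty convex values and a closed graph, because $D(y)$ is continuous. By Kakutani's theorem it has a fixed point. Together with its multipliers, this point is a true-delay equilibrium.

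\emph{(2) The quotas can carry the benchmark's traffic.} Take any rates $x^\star$ with $X_N^\star<\gamma_K=q_K$. Let $y^\star\in\mathcal Y$ be their sorted allocation for the nodes $q$. Each class spans the angle $\theta_K$, so Lemma~\ref{lem:chord}(i) gives $L_q(x)\le L(x/\gamma_K)$ on $[0,\gamma_K)$. By Lemma~\ref{lem:sort},
\[
W_d(y^\star)=\sum_kU_k(x_k^\star)-\sum_k\Delta_kL_q(X_k^\star)\ge\sum_kU_k(x_k^\star)-\sum_k\Delta_kL(X_k^\star/\gamma_K).
\]
Taking the supremum over $x^\star$ and using (\ref{eq:ideal}), we obtain
\begin{equation}\label{eq:key}
\max\nolimits_{\mathcal Y}W_d\ \ge\ W^\star(\gamma_K).
\end{equation}

\emph{(3) Every equilibrium does as well.} This is the usual argument for the first welfare theorem. Let $(p,y)$ be an equilibrium, and let $y'\in\mathcal Y$ have rates $x'$ and loads $Y'$. Summing the users' optimality conditions gives
\[
\sum_kU_k(x_k)-\sum_{k,j}c_ke_{kj}y_{kj}\ \ge\ \sum_kU_k(x_k')-\sum_{k,j}c_ke_{kj}y'_{kj}+p\cdot(Y-Y').
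\]
The last term equals $p\cdot(Q-Y')\ge0$. Since $e_{kj}\ge D_j(y)$, the left side is at most $W(y)$. Since $e_{kj}\le d_j$, the right side is at least $W_d(y')$. The theorem follows from (\ref{eq:key}).

\section{Proof of Theorem~\ref{thm2}}\label{app:thm2}
Here $L(x)=x/(1-x)$. Since $W^\star$ is nondecreasing, it suffices to consider $\gamma<1$.

\subsection*{Part (a)}
Write $\gamma=\cos^2\theta$ with $0<\theta<\theta_K$, and put $\Lambda=\gamma_K<\gamma$. Let $q_j$ and $d_j$ now belong to the given quotas.

If $q_K<\Lambda$, take one user with weight $1$ and utility $vx$ on $[0,\Lambda]$. For large $v$,
\[
W(y)\le vq_K<v\Lambda-L(\Lambda/\gamma)\le W^\star(\gamma).
\]

Otherwise put $b_j=\min(q_j,\Lambda)$. The angles $\arcsin\sqrt{b_j}$ rise from $0$ to $K\theta_K$ in $K$ steps, so some step exceeds $\theta$. Lemma~\ref{lem:chord}(ii) gives $z\in(0,\Lambda)$ with $L_b(z)>L(z/\gamma)$. Choose $\eta>0$ such that
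\[
L_b(z)>L(z/\gamma)+\eta L(\Lambda/\gamma).
\]
Take two users with maximal rates $z$ and $\Lambda-z$, weights $1+\eta$ and $\eta$, and utilities $vx$, where $v>(1+\eta)d_K$.

Consider a posted-delay or true-delay equilibrium. A class that is not full has price zero. In that case both users offload at their maximal rates, and no later class is used, because a used later class has a strictly larger delay. If all classes are full, then $q_K=\Lambda$. In either case the total load is $\Lambda$ and the cumulative loads are the $b_j$. By Lemma~\ref{lem:sort},
\[
W(y)\le v\Lambda-L_b(z)<v\Lambda-L(z/\gamma)-\eta L(\Lambda/\gamma)\le W^\star(\gamma).
\]

\subsection*{A family of test populations}
\begin{lemma}\label{lem:test}
\textit{Let $0<z_1<\dots<z_n\le\Lambda<\gamma<1$ and $\Delta_1,\dots,\Delta_n>0$. Suppose that
\[
\inf_{b:\,b_K=\Lambda}\ \sum\nolimits_i\Delta_iL_b(z_i)>\sum\nolimits_i\Delta_iL(z_i/\gamma).
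\]
Then some population of $n+1$ users has $W_K<W^\star(\gamma)$. In particular, $\Gamma_K\le\gamma$.}
\end{lemma}
\begin{IEEEproof}
Put $z_0=0$ and $z_{n+1}=\Lambda$. For $1\le i\le n+1$, give user $i$ the maximal rate $z_i-z_{i-1}$, the weight $c_i=\sum_{l=i}^n\Delta_l$, and the utility $vx$ with $v=c_1L'(\Lambda)$.

Take an allocation with total load $\Lambda'\le\Lambda$ and add all missing traffic to class $K$. The other classes are unaffected. No term $y_{kK}D_K(y)$ decreases, and the sum of these terms rises by $L(\Lambda)-L(\Lambda')\le L'(\Lambda)(\Lambda-\Lambda')$. The delay cost thus rises by at most $v(\Lambda-\Lambda')$, so the welfare does not fall. Hence we may assume that all users offload at their maximal rates. Lemma~\ref{lem:sort} then gives
\[
W_K\le v\Lambda-\inf_b\sum\nolimits_i\Delta_iL_b(z_i)<v\Lambda-\sum\nolimits_i\Delta_iL(z_i/\gamma)\le W^\star(\gamma),
\]
as claimed.
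\end{IEEEproof}

\subsection*{Part (b)}
For $K=1$ and $\gamma>1/2$, take $\Lambda=1/2$ and $0<z_1<\gamma-1/2$. Then $L_b(z_1)=2z_1>z_1/(\gamma-z_1)$, and Lemma~\ref{lem:test} applies.

For $K=2$ and $\gamma>3/4$, take $\Lambda=3/4$ and
\[
0<z_1<\gamma-\tfrac34,\qquad z_2=\tfrac38,\qquad\Delta_1=\frac{3}{2z_1},\qquad\Delta_2=1 .
\]
For any $b_1\in[0,3/4]$, put $t=1/(1-b_1)$. The convex function $L_b$ lies above the line through the origin with slope $t$. It also lies above the line through $(3/4,3)$ with slope $4t$. These lines are its two pieces, or tangents to $L$ when a piece is degenerate. Consequently
\[
\Delta_1L_b(z_1)+L_b(3/8)\ge\tfrac32t+\big(3-\tfrac32t\big)=3 .
\]
On the other hand,
\[
\Delta_1L(z_1/\gamma)+L\Big(\frac{3}{8\gamma}\Big)=\frac{3}{2(\gamma-z_1)}+\frac{3}{8\gamma-3}<2+1 .
\]
Lemma~\ref{lem:test} gives $\Gamma_2\le3/4$. The reverse inequalities follow from Theorem~\ref{thm1}.

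\subsection*{Part (c)}
The limit for $\gamma_K$ is immediate. For $\Gamma_K$ we use the standard asymptotics of piecewise linear approximation (cf.~\cite{McClure}), in the angular coordinate $x=\sin^2\varphi$.

Fix $\kappa>0$ and $0<\tau<\pi/4$. Put $I=[\tau,\pi/2-\tau]$ and $\gamma=1-\kappa/K^2$. Implied constants may depend on $\kappa$ and $\tau$. Define
\[
E_b(\varphi)=\frac{(1-x)^2}{x}\big(L_b(x)-L(x)\big),\qquad G(\varphi)=\frac{(1-x)^2}{x}\big(L(x/\gamma)-L(x)\big).
\]
Uniformly on $I$,
\begin{equation}\label{eq:G}
G(\varphi)=\frac{(1-\gamma)(1-x)}{\gamma-x}=\frac{\kappa+o(1)}{K^2}.
\end{equation}
Suppose that $x$ lies between consecutive nodes $x_-=\sin^2\alpha$ and $x_+=\sin^2\beta$, with $\alpha,\beta\in I$. Then
\begin{equation}\label{eq:E}
E_b(\varphi)=\frac{(x-x_-)(x_+-x)(1-x)}{x(1-x_-)(1-x_+)}=4(\varphi-\alpha)(\beta-\varphi)\big(1+O(\beta-\alpha)\big).
\end{equation}
The second equality uses $x-x_-=\sin(\varphi-\alpha)\sin(\varphi+\alpha)$, the same formula for $x_+-x$, and $\sin^22\varphi=4x(1-x)$.

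\emph{(1) If $\kappa>\pi^2/6$, then $\Gamma_K\ge\gamma$ for large $K$.} Choose $\omega$ with $\pi/2<\omega<\sqrt{3\kappa/2}$. Then choose $\tau$ with $\pi/(2\omega)+2\tau/\sqrt\kappa<1$. Write $\gamma=\cos^2\theta$, so that $\sqrt\kappa/K\le\theta<\tau$ for large $K$.

We select the angles of the nodes at random. Divide each of $[0,\tau]$ and $[\pi/2-\tau,\pi/2-\theta]$ into $\lceil\tau/\theta\rceil$ equal parts. Inside $I$, add the points of the lattice $(\zeta+\mathbb Z)\omega/K$, where $\zeta$ is uniform on $[0,1]$. The last node is $\gamma$. The number of intervals is at most
\[
K\big(\pi/(2\omega)+2\tau/\sqrt\kappa\big)+4,
\]
which is at most $K$ for large $K$. We repeat nodes if there are fewer than $K$ intervals.

A fixed $\varphi\in I$ is uniformly placed within its lattice cell, and that cell contains $[\alpha,\beta]$. Since $\int_0^14u(1-u)\,du=2/3$, (\ref{eq:G}) and (\ref{eq:E}) give
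\[
\mathbb E\,E_b(\varphi)\le\frac{2\omega^2/3+o(1)}{K^2}\le G(\varphi)
\]
for large $K$, uniformly on $I$. Outside $I$, Lemma~\ref{lem:chord}(i) applies to every realization. Hence $\mathbb E\,L_b(x)\le L(x/\gamma)$ for all $x<\gamma$.

For any population and any rates with $X_N<\gamma$, some realization therefore satisfies $\sum_k\Delta_kL_b(X_k)\le\sum_k\Delta_kL(X_k/\gamma)$. Its sorted allocation has true delays at most $D_j(b)$. By Lemma~\ref{lem:sort}, $W_K\ge W^\star(\gamma)$.

\emph{(2) If $\kappa<\pi^2/6$, then $\Gamma_K\le\gamma$ for large $K$.} Choose $\tau$ with $\frac23|I|^2>\kappa$. Put $\Lambda=\cos^2\tau$, which is below $\gamma$ for large $K$.

Take any nodes with $b_K=\Lambda$. Add the $\lceil\sqrt K\rceil+1$ angles that divide $I$ into equal parts, including its endpoints. This can only lower $L_b$. The interval $I$ is now cut into $n\le K+\lceil\sqrt K\rceil$ pieces, of lengths $h_i=O(K^{-1/2})$. By (\ref{eq:E}) and the convexity of the cube,
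\[
\int_IE_b\,d\varphi\ge\Big(\frac23-o(1)\Big)\sum_ih_i^3\ge\Big(\frac23-o(1)\Big)\frac{|I|^3}{K^2},
\]
uniformly in $b$. By (\ref{eq:G}), for each large $K$ the integral $\int_I(E_b-G)\,d\varphi$ has a positive lower bound that does not depend on $b$.

Fix such a $K$. The slopes of $L_b$ are at most $L'(\Lambda)$, so the functions $E_b-G$ have a common Lipschitz constant on $I$. One sufficiently fine Riemann sum therefore has a positive lower bound over all $b$. This sum has the form $\sum_i\Delta_i\big(L_b(z_i)-L(z_i/\gamma)\big)$ with $\Delta_i>0$, and Lemma~\ref{lem:test} gives $\Gamma_K\le\gamma$.

\section{Proof of Theorem~\ref{thm3}}\label{app:thm3}
The quotas are respected by construction. If $g^t=0$, then $(p^t,y^t)$ is a posted-delay equilibrium and Theorem~\ref{thm1} applies. Assume that this never happens.

\emph{(1) The certificate is small.} Let $\delta$ be the minimum attained by $w$. By the minimax theorem,
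\[
\delta=\max_{p\in\mathcal C_1}\min_t\ g^t\cdot(p^t-p).
\]
Let $p^\circ$ attain this maximum. We have $|g^t\cdot(p-p')|\le P\|g^t\|_1\le V$ for $p,p'\in\mathcal C_1$. If $\delta>0$, it follows that
\[
p^\circ+(\delta/V)(\mathcal C_1-p^\circ)\subseteq\mathcal C_{T+1}.
\]
Gr\"unbaum's theorem \cite{Grunbaum} states that a hyperplane through the centroid of a convex body leaves at most the fraction $1-1/e$ of its volume on either side. Hence $(\delta/V)^K\le(1-1/e)^T\le(\epsilon/V)^K$. In all cases, $\delta\le\epsilon$.

\emph{(2) The allocation is good.} Define the convex function
\[
\Phi(p)=\max_y\ \{W_d(y)+p\cdot(Q-Y)\},
\]
where $y$ ranges over all allocations, whether or not they respect the quotas. Users respond optimally, so $\Phi(p^t)=W_d(y^t)+p^t\cdot g^t$. Let $H=\sum_j\max(0,\bar Y_j-Q_j)$ be the total excess of the averaged loads. Evaluating the maximum over the cube $\mathcal C_1$ gives
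\[
\delta=\sum\nolimits_tw_t\,p^t\cdot g^t+PH .
\]
Put $\bar y=\sum_tw_ty^t$. By the concavity of $W_d$ and the convexity of $\Phi$,
\[
W_d(\bar y)\ge\sum\nolimits_tw_t\big(\Phi(p^t)-p^t\cdot g^t\big)\ge\Phi(\bar p)-\delta+PH .
\]
Passing from $\bar y$ to $\hat y$ removes the total rate $H$, which lowers $W_d$ by at most $PH$. Thus $W_d(\hat y)\ge\Phi(\bar p)-\epsilon$.

Since $\bar p\ge0$, we have $\Phi(\bar p)\ge\max_{\mathcal Y}W_d$. Since $\hat y\in\mathcal Y$, we have $W(\hat y)\ge W_d(\hat y)$. The welfare bound follows from (\ref{eq:key}). Finally, the users' gains from deviating sum to
\[
\Phi(\bar p)-W_d(\hat y)-\bar p\cdot(Q-\hat Y)\le\epsilon .
\]

\section{Proof of Theorem~\ref{thm4}}\label{app:thm4}
We use the mean-delay formula of Scully, Harchol-Balter and Scheller-Wolf, in its form for last-come tie-breaking \cite[Thm.~5.5 and App.~A]{SOAP}. For an interval $I$ as in Section~\ref{sec:general}, consider the maximal intervals of ages in $[0,S)$ during which a job's rank lies in $I$. Let $M(I)$ be $\lambda/2$ times the expected sum of their squared lengths. Both $M(I)$ and $\varrho(I)$ are nondecreasing under inclusion.

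Tag a job with descriptor $\xi$ and size $S_0$. Put
\[
I^-=\bigcup_{0\le a'<S_0}\big(-\infty,R(\xi,a')\big),\qquad I_a=\bigcup_{a\le a'<S_0}\big(-\infty,R(\xi,a')\big].
\]
The formula states that the job's mean delay at speed $\nu$ is
\begin{equation}\label{eq:soap}
\frac{M(I^-)}{\big(\nu-\varrho(I^-)\big)\big(\nu-\varrho(I_0)\big)}+\int_0^{S_0}\frac{da}{\nu-\varrho(I_a)} .
\end{equation}

Let $J_j=\{r:\operatorname{lev}(r)\le j\}$, so that $J_0=\emptyset$. By upper semicontinuity, the rank attains its maximum on each interval $[0,a]$. Hence
\[
\varrho(I)=\lambda\,\mathbb E\int_0^S\mathbf 1\Big\{\max_{a'\le a}R(\xi,a')\in I\Big\}\,da .
\]
So $\varrho(\cdot)$ is continuous along increasing unions, and the definition of the levels gives $\varrho(J_j)\le j\varrho/K$.

Let $j(a)$ be the largest level that the tagged job takes at the ages in $[a,S_0)$. For the $K$-level version, (\ref{eq:soap}) holds with $J_{j(0)-1}$ in place of $I^-$ and $J_{j(a)}$ in place of $I_a$.

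At some age in $[a,S_0)$, the job has a rank $r$ with $\operatorname{lev}(r)=j(a)$. Then $I_a\supseteq(-\infty,r]$, and so $\varrho(I_a)\ge(j(a)-1)\varrho/K$. For every speed $\nu'\ge\nu+\varrho/K$, it follows that
\[
\nu'-\varrho(J_{j(a)})\ \ge\ \nu-\big(j(a)-1\big)\varrho/K\ \ge\ \nu-\varrho(I_a).
\]
For $a=0$, the same rank $r$ gives $J_{j(0)-1}\subseteq(-\infty,r)\subseteq I^-$. Therefore $M(J_{j(0)-1})\le M(I^-)$ and $\nu'-\varrho(J_{j(0)-1})\ge\nu-\varrho(I^-)$. In passing to the $K$-level version at speed $\nu'$, no numerator in (\ref{eq:soap}) increases and no denominator decreases. This proves the theorem.

\end{document}
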